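\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dv}{\operatorname{div}}

\title{A short proof of the boundary controllability of the mushy region
in a regularized two-phase Stefan problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of V.~Barbu's controllability
theorem for a two-phase Stefan problem with mollified diffusion coefficient
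on a bounded Lipschitz domain $\Omega\subset\R^d$, $d\le3$. For each $T>0$ and
each initial state in $L^2(\Omega)$, there are a flux
$u\in L^2((0,T)\times\partial\Omega)$ and a corresponding weak solution whose
mushy region at time $T$ fills $\Omega$, up to a null set. The proof rests on
a convexity inequality for a weighted $L^2$-norm, a finite partition of unity
and Schauder's theorem. It needs no null controllability theorem,
observability inequality or optimal control problem.
\end{abstract}

\section{Introduction}\label{s1}

Consider a material which occupies a bounded domain $\Omega\subset\R^d$,
$d=1,2,3$, and which melts or freezes under a heat flux $u$ applied on
$\Gamma=\partial\Omega$. In the two-phase Stefan model, its enthalpy $y$
satisfies
\begin{equation}\label{e1.1}
\begin{array}{ll}
y_t-\Delta\beta(y)=0&\text{in }\Q=(0,T)\times\Omega,\\[1mm]
\nabla\beta(y)\cdot\nu=u&\text{on }\Sigma=(0,T)\times\Gamma,\\[1mm]
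y(0)=y_0&\text{in }\Omega.
\end{array}
\end{equation}
Here $\beta(y)=k_1\min\{y,0\}+k_2\max\{y-\rho,0\}$ is the temperature,
$k_1,k_2>0$ are the conductivities, $\rho>0$ is the latent heat and $\nu$ is
the outward normal. For a tolerance $\mu>0$, the {\it mushy region} at time
$t$ is
\begin{equation}\label{e1.2}
\sigma_t(y)=\{x\in\Omega;\ -2\mu\le y(t,x)\le\rho+2\mu\}.
\end{equation}
Barbu \cite{B} replaced the diffusion coefficient $\beta'(y)$ in \eqref{e1.1}
by a positive space-time average $H_\lambda(y)$, recalled in Section~\ref{s2}.
His main result for this model \cite[Theorem~3.1]{B} is the following.
\begin{quote}\it
Any measurable set $\Omega^*\subset\Omega$ of positive measure can be brought
inside $\sigma_T(y)$ by a suitable flux $u\in L^2(\Sigma)$.
\end{quote}
For the control of Stefan problems with a sharp interface see, e.g.,
\cite{AFLS}, \cite{BFS}, \cite{GM}, \cite{KK}. These works treat other models,
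and the only earlier proof of the above result known to us is the original
one. It starts from the null controllability of linear parabolic equations,
quoted as a consequence of the global Carleman inequality of \cite{FI}. From
this it derives an observability inequality uniform in the coefficient, solves
a family of penalized optimal control problems, passes to the limit, and
applies Kakutani's theorem to a multivalued map.

Our proof (Theorem~\ref{t3.1} and Corollary~\ref{c3.2}) needs none of these
steps, because it never estimates the size of a control. The coefficients
$H_\lambda(y)$ all lie in one compact convex set, and approximate steering is
an open condition on the coefficient. So finitely many controls suffice, and a
partition of unity combines them into a map to which Schauder's theorem
applies. It remains to show, for one coefficient at a time, that a solution
with zero flux and zero trace on $\Sigma$ vanishes. Such a solution extends by
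zero to $\R^d$, where two integrations by parts, with a weight depending on
$x_1$ alone and no boundary terms, settle the matter. Apart from textbook facts
on Sobolev spaces, we quote only the variational existence theorem for linear
parabolic equations and the theorems of Arzel\`a--Ascoli and Schauder.

The ingredients are known; what we contribute is their use to shorten the
proof. Unique continuation was combined with a fixed point argument by Fabre,
Puel and Zuazua \cite{FPZ} for semilinear heat equations. Approximate controls
depending continuously on a diffusion coefficient, followed by a fixed point in
the coefficient, appear in C\^{\i}ndea and Lacour \cite{CL}, where they come
from a penalized functional and an observability inequality. Selection by a
partition of unity is a classical device (see \cite{Br}, and \cite{S} for
approximate controllability uniform on compact sets). Proposition~\ref{p2.2}
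and its method are due to Nash \cite{N}. Proposition~\ref{p2.3} is a special
case of parabolic unique continuation (see \cite{SS}, \cite{KT}). We prove it by
a simple version of the convexity argument of Escauriaza, Kenig, Ponce and Vega
\cite{EKPV} and Phung \cite{P}; the exponential weight and the multiplier are
borrowed from the theory of Carleman estimates (see \cite{FI}).

\bigskip\noindent{\bf Notations.} The boundary $\Gamma$ is Lipschitz, which
includes the $C^1$ case of \cite{B}. We write $|\cdot|_r$ for the norm of
$L^r(\Omega)$ and $(\cdot,\cdot)$ for the scalar product of $L^2(\Omega)$. We
set $V=H^1(\Omega)$, with $\|y\|_V^2=|y|_2^2+|\nabla y|_2^2$ and dual $V'$, and
$X=C([0,T];L^2(\Omega))$. Further, $e_1,\dots,e_d$ is the canonical basis of
$\R^d$ and $\partial_1=\partial/\partial x_1$. As in the proof given in
\cite{B}, inclusions between measurable sets are meant up to null sets.

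\section{The two-phase system and its frozen-coefficient equation}\label{s2}

The model of \cite{B} is the system
\begin{equation}\label{e2.1}
\begin{array}{ll}
y_t-\dv(a\nabla y)=0&\text{in }\Q,\\[1mm]
a\nabla y\cdot\nu=u&\text{on }\Sigma,\\[1mm]
y(0)=y_0&\text{in }\Omega,
\end{array}
\end{equation}
coupled with
\begin{equation}\label{e2.2}
a=H_\lambda(y),\quad
H_\lambda(y)(t,x)=\frac1\lambda\int_t^{t+\lambda}\!\!\int_{\R^d}
h_\lambda(\widetilde y(s,x-\lambda\xi))\varphi(\xi)\,d\xi\,ds.
\end{equation}
Here $\lambda>0$ is fixed, and $\varphi\in C_0^\infty(\R^d)$ is nonnegative,
has integral one and is supported in the unit ball. We assume only that
\begin{equation}\label{e2.3}
h_\lambda:\R\to[\kappa,k^*]\text{ is Lipschitz, where }0<\kappa\le k^*<\infty.
\end{equation}
The approximation of $\beta'$ specified in \cite[(2.3)--(2.5)]{B} satisfies
\eqref{e2.3} with $\kappa=\lambda^\alpha$ and $k^*=\max\{k_1,k_2\}$, for every
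value of the parameter $\alpha\in(0,1)$ used there.

The average in \eqref{e2.2} involves an extension $\widetilde y$ of $y$ outside
$\Q$, which is left implicit in \cite{B}. We allow any rule
$y\mapsto\widetilde y$ that is continuous from $X$ to
$L^2_{\rm loc}(\R^{1+d})$. For instance, one may extend $y$ by zero, or first
set $y(t)=y(T)$ for $t>T$ and then extend by zero.

\begin{definition}\label{d2.1}
A weak solution to \eqref{e2.1} is a function
$y\in L^2(0,T;V)\cap W^{1,2}([0,T];V')\subset X$ such that $y(0)=y_0$ and, for
a.e.\ $t$,
\begin{equation}\label{e2.4}
\langle y_t,\psi\rangle+\int_\Omega a\nabla y\cdot\nabla\psi
=\int_\Gamma u\psi,\qquad\forall\,\psi\in V.
\end{equation}
It is a weak solution to \eqref{e2.1}--\eqref{e2.2} if, in addition,
$a=H_\lambda(y)$.
\end{definition}

The function $H_\lambda(y)$ is the convolution of $h_\lambda(\widetilde y)$
with a bounded, compactly supported kernel. By \eqref{e2.3}, its derivatives
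with respect to $t$ and $x$ are bounded on $\R^{1+d}$ by $k^*/\lambda$ and
$k^*\|\nabla\varphi\|_{L^1}/\lambda$, respectively; let $L$ be the sum of these
two numbers. Also,
$\|H_\lambda(y)-H_\lambda(z)\|_{C(\overline\Q)}
\le C\|\widetilde y-\widetilde z\|_{L^2(B)}$
for a fixed ball $B\subset\R^{1+d}$. Hence $H_\lambda$ maps $X$ continuously
into
\begin{equation}\label{e2.5}
\K=\{a\in C(\overline\Q);\ \kappa\le a\le k^*,\ \operatorname{Lip}(a)\le L\}.
\end{equation}
This set is convex, and it is compact in $C(\overline\Q)$ by the
Arzel\`a--Ascoli theorem.

For $a\in\K$, $u\in L^2(\Sigma)$ and $y_0\in L^2(\Omega)$, the linear system
\eqref{e2.1} has a unique weak solution $y^{a,u}$ (see
\cite[Chapter~3]{LM}), and this solution is affine in $u$. It is also continuous
in $a$: testing the equation for $y^{b,u}-y^{a,u}$ with this difference gives
\begin{equation}\label{e2.6}
\|y^{b,u}-y^{a,u}\|_X\le(2\kappa)^{-1/2}\,
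\|b-a\|_{C(\overline\Q)}\|\nabla y^{a,u}\|_{L^2(\Q)},\qquad a,b\in\K.
\end{equation}

In the next two propositions, $T>0$ is arbitrary,
$a:\overline\Q\to[\kappa,k^*]$ is Lipschitz, and $p$ is a weak solution to
\eqref{e2.1} with $u=0$ and any initial value in $L^2(\Omega)$.

\begin{proposition}\label{p2.2}
One has $|p(T)|_2\le C_0|p(0)|_1$, where $C_0$ depends only on $\Omega$,
$\kappa$ and $T$.
\end{proposition}

\noindent{\bf Proof.} We may assume that $|p(0)|_1=1$. Taking
$\psi=p/\sqrt{p^2+s^2}$ in \eqref{e2.4} shows that $\int_\Omega\sqrt{p^2+s^2}$
is nonincreasing in $t$. Letting $s\to0$, we get $|p(t)|_1\le1$. Since
$V\subset L^4(\Omega)$, H\"older's inequality gives
$|p|_2^3\le|p|_1|p|_4^2\le C_\Omega\|p\|_V^2$. Thus
$m(t)=e^{-2\kappa t}|p(t)|_2^2$ satisfies
\[
m'\le-2\kappa e^{-2\kappa t}\|p\|_V^2\le-2\kappa C_\Omega^{-1}m^{3/2}.
\]
So $(m^{-1/2})'\ge\kappa/C_\Omega$ as long as $m>0$, and
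$m(T)^{1/2}\le C_\Omega/(\kappa T)$.\hfill$\Box$

\begin{proposition}\label{p2.3}
If the trace of $p$ on $\Sigma$ is zero, then $p(t)=0$ for all $t\in[0,T]$.
\end{proposition}

\noindent{\bf Proof.} $1^\circ$. {\it Extension by zero.} Extend $a$ to a
Lipschitz function on $[0,T]\times\R^d$ with values in $[\kappa,k^*]$, and
extend $p$ by zero. Since its trace vanishes, $p\in L^2(0,T;H^1(\R^d))$. Since
the restriction of any $\psi\in H^1(\R^d)$ is allowed in \eqref{e2.4}, we have
\[
p_t=\dv(a\nabla p)\quad\text{in }(0,T)\times\R^d.
\]
In this proof, $\int$ without limits is the integral over $\R^d$, and
$\|\cdot\|$ is the norm of $L^2(\R^d)$. The difference quotient
$Dp=(p(t,x+se_i)-p(t,x))/s$ solves
$(Dp)_t=\dv(a(t,x+se_i)\nabla Dp+(Da)\nabla p)$. Testing with $tDp$, we get
\[
\kappa\int_0^Tt\|\nabla Dp\|^2dt\le\frac12\int_0^T\|\nabla p\|^2dt
+\operatorname{Lip}(a)\int_0^Tt\|\nabla p\|\,\|\nabla Dp\|\,dt.
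\]
So the left side is bounded as $s\to0$. Hence
$p\in L^2_{\rm loc}(0,T;H^2(\R^d))$ and, by the equation,
$p_t\in L^2_{\rm loc}(0,T;L^2(\R^d))$. By mollification, this regularity
justifies the differentiations in $t$ and the integrations by parts below.

\medskip\noindent$2^\circ$. {\it A convexity inequality.} After a translation,
$0<x_1<R$ in $\Omega$. For $\gamma\ge1$ and $\tau\ge\gamma^2$, set
\[
q=\tau e^{\gamma x_1},\quad w=e^{q/\gamma}p,\quad
N(t)=\int w^2,\quad E(t)=\int q\,(|\nabla w|^2+q^2w^2).
\]
Note that $\nabla q=\gamma qe_1$, and that $q\ge\tau\ge\gamma^2$ on the support
of $w$. We denote by $C$ constants that depend only on $k^*$ and
$\operatorname{Lip}(a)$. The equation for $w$ is
\begin{equation}\label{e2.7}
w_t=Sw-2aq\,\partial_1w-\partial_1(aq)w,\qquad Sw=\dv(a\nabla w)+aq^2w.
\end{equation}
Multiplied by $w$, the last two terms of $w_t$ give $-\partial_1(aqw^2)$.
Therefore,
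\[
N'=2\int a\,(q^2w^2-|\nabla w|^2),\qquad
N''=4\int w_t\,Sw+2\int a_t\,(q^2w^2-|\nabla w|^2).
\]
Rewrite \eqref{e2.7} as $w_t=Sw+rw-2aq(\partial_1w+\gamma w)$, where
$r=(\gamma a-\partial_1a)q$. Since $(Sw+rw)Sw\ge-r^2w^2/4$ and
$r^2\le C\gamma^2q^2\le Cq^3$, we obtain
\begin{equation}\label{e2.8}
\tfrac14N''\ge I_1+I_2-CE,\quad
I_1=-2\int aq\,\partial_1w\,Sw,\quad I_2=-2\gamma\int aqw\,Sw.
\end{equation}
We integrate by parts in both terms. First,
\begin{align*}
I_1&=\int\Big(2a\,\partial_1w\,\nabla(aq)\cdot\nabla w
-\partial_1(a^2q)|\nabla w|^2+\partial_1(a^2q^3)w^2\Big)\\
&\ge\gamma\int a^2q\,\big(2(\partial_1w)^2-|\nabla w|^2+3q^2w^2\big)-CE,
\end{align*}
because the terms containing a derivative of $a$ are bounded by $CE$. Second,
\begin{align*}
I_2&=2\gamma\int a^2q\,(|\nabla w|^2-q^2w^2)
+2\gamma\int aw\,\nabla(aq)\cdot\nabla w\\
&\ge\gamma\int a^2q\,(2|\nabla w|^2-2q^2w^2)-CE,
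\end{align*}
because $\gamma|\nabla(aq)|\le C\gamma^2q\le Cq^2$ and
$2\int q^2|w||\nabla w|\le E$. Adding these estimates, we get from \eqref{e2.8}
that $N''\ge4(\gamma\kappa^2-C)E$. Fix $\gamma$ so large that
$4(\gamma\kappa^2-C)\ge1$. As $E\ge\tau^3N$, we arrive at
\begin{equation}\label{e2.9}
N''\ge\tau^3N\quad\text{a.e. in }(0,T),\qquad\forall\,\tau\ge\gamma^2.
\end{equation}

\medskip\noindent$3^\circ$. {\it Conclusion.} Let $0<s<\min\{t,T-t\}$. The
function $F(s)=N(t+s)+N(t-s)$ satisfies $F''\ge\tau^3F$ and $F'(0)=0$. By the
variation of constants formula, $F(s)\ge F(0)\cosh(\tau^{3/2}s)$. Since
$0\le q/\gamma\le\tau e^{\gamma R}$ in $\Omega$, this yields
\[
|p(t)|_2^2\le N(t)\le\frac{N(t+s)+N(t-s)}{2\cosh(\tau^{3/2}s)}
\le\frac{\exp(2\tau e^{\gamma R})}{\cosh(\tau^{3/2}s)}\,\|p\|_X^2 .
\]
The right side tends to zero as $\tau\to\infty$. So $p(t)=0$ for $0<t<T$ and,
by continuity, for $0\le t\le T$.\hfill$\Box$

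\section{The controllability theorem}\label{s3}

Throughout this section, $\Omega$, $\lambda$ and the extension rule are fixed
as above.

\begin{theorem}\label{t3.1}
Assume \eqref{e2.3}, and let $T>0$, $y_0\in L^2(\Omega)$, $c\in\R$ and
$\varepsilon>0$. Then there are $u^*\in L^2(\Sigma)$ and a weak solution $y^*$
to \eqref{e2.1}--\eqref{e2.2} with $u=u^*$ such that
\begin{equation}\label{e3.1}
|y^*(T,x)-c|\le\varepsilon\quad\text{for a.e. }x\in\Omega.
\end{equation}
\end{theorem}

The choice $c=\varepsilon=\rho/2$ gives $0\le y^*(T)\le\rho$ a.e.\ in $\Omega$.
We thus obtain Theorem~3.1 and Corollary~3.2 of \cite{B}, with one controller
for all $\mu$ and $\Omega^*$.

\begin{corollary}\label{c3.2}
Assume \eqref{e2.3}, and let $T>0$ and $y_0\in L^2(\Omega)$. Then there are
$u^*\in L^2(\Sigma)$ and a corresponding weak solution $y^*$ to
\eqref{e2.1}--\eqref{e2.2} such that $\Omega^*\subset\sigma_T(y^*)$ for every
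$\mu>0$ and every measurable $\Omega^*\subset\Omega$.
\end{corollary}

\noindent{\bf Proof of Theorem \ref{t3.1}.} We steer the state close to $c$ in
$L^2(\Omega)$ at time $T/2$, and then switch off the flux. Let $\U$ be the space
of all $u\in L^2(\Sigma)$ that vanish for $t>T/2$.

Both stages use the following identity. Let $a\in\K$, $t_0\in\{T/2,T\}$ and
$f\in L^2(\Omega)$. Let $p$ be the weak solution to \eqref{e2.1} on
$(0,T/2)\times\Omega$ with coefficient $a(t_0-t,x)$, zero flux and $p(0)=f$. If
$y$ is a weak solution to \eqref{e2.1}, then by \eqref{e2.4} the derivative of
$(y(t),p(t_0-t))$ is $\int_\Gamma u(t)p(t_0-t)$. Hence
\begin{equation}\label{e3.2}
(y(t_0),f)=\big(y(t_0-T/2),p(T/2)\big)
+\int_{t_0-T/2}^{t_0}\Big(\int_\Gamma u(t)\,p(t_0-t)\Big)dt.
\end{equation}

\begin{lemma}\label{l3.3}
For each $a\in\K$, the set $\{y^{a,u}(T/2);\ u\in\U\}$ is dense in
$L^2(\Omega)$.
\end{lemma}

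\noindent{\bf Proof.} This set is an affine subspace. Let $f$ be orthogonal to
$y^{a,u}(T/2)-y^{a,0}(T/2)$ for all $u\in\U$. Then the boundary integral in
\eqref{e3.2}, with $t_0=T/2$, vanishes for all $u\in\U$. So $p=0$ on
$(0,T/2)\times\Gamma$, and Proposition~\ref{p2.3} gives
$f=p(0)=0$.\hfill$\Box$

\bigskip\noindent{\bf Proof of Theorem \ref{t3.1} (continued).} Let $C_0$ be
the constant of Proposition~\ref{p2.2} for the time $T/2$, and let
$\delta=\varepsilon/C_0$. For $u\in\U$, the function
\[
\eta_u(a)=\max\{0,\ \delta-|y^{a,u}(T/2)-c|_2\}
\]
is continuous on $\K$, by \eqref{e2.6}. By Lemma~\ref{l3.3}, the open sets
$\{\eta_u>0\}$ cover the compact set $\K$. So there are $u_1,\dots,u_n\in\U$
such that $\eta=\sum_j\eta_{u_j}>0$ on $\K$. Set
\[
U(a)=\sum_{j=1}^n\frac{\eta_{u_j}(a)}{\eta(a)}\,u_j,\qquad
Y(a)=\sum_{j=1}^n\frac{\eta_{u_j}(a)}{\eta(a)}\,y^{a,u_j}.
\]
The map $Y:\K\to X$ is continuous by \eqref{e2.6}, and $Y(a)=y^{a,U(a)}$ because
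the state is affine in the control. Only indices $j$ with
$|y^{a,u_j}(T/2)-c|_2<\delta$ contribute to these convex combinations, so
\begin{equation}\label{e3.3}
|Y(a)(T/2)-c|_2\le\delta,\qquad\forall\,a\in\K.
\end{equation}

Now $H_\lambda\circ Y$ is a continuous map of the nonempty compact convex set
$\K\subset C(\overline\Q)$ into itself. By Schauder's theorem it has a fixed
point $a^*$. This means that $y^*=Y(a^*)$ is a weak solution to
\eqref{e2.1}--\eqref{e2.2} with the controller $u^*=U(a^*)\in\U$.

Finally, $y^*-c$ solves \eqref{e2.1} with coefficient $a^*$, flux $u^*$ and
initial value $y_0-c$. Apply \eqref{e3.2} to it, with $t_0=T$. The boundary
integral is zero, and so Proposition~\ref{p2.2} and \eqref{e3.3} give
\[
|(y^*(T)-c,f)|\le\delta\,|p(T/2)|_2\le\varepsilon|f|_1,\qquad
\forall\,f\in L^2(\Omega).
\]
This is equivalent to \eqref{e3.1}.\hfill$\Box$

\begin{remark}\label{r3.4}
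Like the fixed point argument of \cite{B}, ours produces the controller
together with its state. In \cite{B} the state is denoted by $y^u$, on the basis
of a uniqueness assertion for \eqref{e2.1}--\eqref{e2.2} (Proposition~2.2
there). We neither use nor reprove that assertion. Whenever the notation
$y^{u^*}$ is meaningful, it denotes $y^*$, and Corollary~\ref{c3.2} is the
inclusion $\Omega^*\subset\sigma_T^{u^*}$ of \cite{B}.
\end{remark}

\begin{remark}\label{r3.5}
The only property of $H_\lambda$ used in the proof is that it maps $X$
continuously into $\K$, so Theorem~\ref{t3.1} holds for every such map. On the
other hand, the argument relies on the flux acting on the whole of $\Gamma$,
and it gives no explicit bound for $\|u^*\|_{L^2(\Sigma)}$. As in \cite{B},
nothing is claimed about the limit $\lambda\to0$.
\end{remark}

\end{document}
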